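# On Prior-Uniform Quasi-Bayes Inference in Nonparametric Conditional Moment Restriction Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing coverage guarantees for quasi-Bayes inference in nonparametric conditional moment models need a prior and a first stage tuned to unknown features of the model. They also need identification. We remove both requirements by restricting the quasi-posterior to a multiscale Anderson–Rubin confidence set. In regular models, the restricted posterior satisfies an efficient Bernstein–von Mises theorem uniformly over a class of priors whose high frequency part is arbitrary. This remains true if the quasi-likelihood is discarded and the prior is merely conditioned on a confidence set. There are two consequences. First, a single fixed Gaussian process prior gives adaptive minimax contraction, with no logarithmic loss, together with credible intervals of exact coverage.Second, the union of the credible intervals over all priors in the class is uniformly valid for every continuous linear functional, with no identification condition. In regular models it is asymptotically the efficient Wald interval. The results allow nonlinear and discontinuous residuals and overidentification.

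## 1 Introduction

We consider inference on an unknown function $h_0$ that solves
$$\mathbb E[\rho(Y,h_0(X))\mid W]=0. \tag{1}$$
The residual $\rho$ is known, $X$ is a $d$-dimensional regressor and $W$ is an instrument. Leading cases are nonparametric instrumental variable regression (NPIV; Newey and Powell, 2003) and its quantile version (NPQIV; Horowitz and Lee, 2007). Recovering $h_0$ is an ill-posed inverse problem whose operator must be estimated and need not be linear (Chen and Pouzo, 2012).

The quasi-Bayes method of Chernozhukov and Hong (2003) multiplies a prior by an exponentiated moment criterion. Liao and Jiang (2011) brought it to model (1), and Kato (2013) and Wang et al. (2021) obtained contraction rates for NPIV. Kankanala (2023, 2025) treated general residuals with Gaussian process priors and proved a Bernstein–von Mises (BvM) theorem.

Three features limit the guarantees in Kankanala (2023).

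- The first stage dimension and the scale of the prior depend on the unknown degree of ill-posedness.
- The prior must be rougher than $h_0$, so the contraction rate is polynomially slower than minimax. The functional must also satisfy a source condition tied to the prior.
- Coverage rests on identification, which cannot be tested in general (Canay, Santos and Shaikh, 2013).

This paper addresses all three with one construction. We keep a continuously updated quasi-likelihood with slowly many instruments. The other instruments enter only through a confidence set that restricts the support of the posterior. The main results are as follows.

1. **A BvM theorem that is uniform in the prior** (Theorem 3). Only the conditional density of a few leading coefficients is restricted. The law of all other coefficients is arbitrary and may be a point mass. No prior mass or undersmoothing condition is imposed, and the limiting variance is the semiparametric efficiency bound.
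2. **Adaptation with a fixed Gaussian prior** (Theorem 2 and Corollary 1). One prior, with no hyperparameters, attains the minimax rate for unknown smoothness and ill-posedness. The same posterior yields efficient credible intervals with exact coverage.
3. **Efficient inference that is robust to identification failure** (Theorem 4). The union of credible intervals over the class of priors has uniformly valid coverage under weak, partial or absent identification, for regular and irregular functionals. In regular models this protection has no first order cost.

The first two results also hold when the prior is simply conditioned on a confidence set of any fixed level. This has no parametric counterpart. The conditioned prior is locally uniform on an ellipsoid, and its marginals become Gaussian only as the dimension grows.

Our argument conditions on the high frequency part of $h$. Given that part, the leading coefficients form a regular GMM problem. The error in the high frequency part creates a bias, and such biases are what make semiparametric BvM theorems depend on the prior (Castillo and Rousseau, 2015). We show that the bias is negligible simultaneously for all functions that pass residual tests at every scale. How the prior weights those functions is then irrelevant.

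Several ingredients come from earlier work.

- Regularization by multiscale residual constraints goes back to Nemirovski (1985); see also Horowitz and Spokoiny (2001) and Grasmair, Li and Munk (2018). Giné and Nickl (2009) use a related constraint to give an adaptive density estimator the plug-in property of Bickel and Ritov (2003).
- Ray (2017) proves adaptive BvM theorems in white noise. Yiu et al. (2025) correct a posterior one functional at a time, using its influence function. Conditioning on a tolerance region is familiar from approximate Bayesian computation (Wilkinson, 2013).
- Chen, Christensen and Kankanala (2025) and Tan and Syrgkanis (2026) give adaptive frequentist procedures for linear restrictions.
- Theorem 4 follows the logic of refined projection for finite dimensional nuisance parameters (Chaudhuri and Zivot, 2011; Andrews, 2017). Giacomini and Kitagawa (2021) use classes of priors for set-identified models.

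In nonparametric models, Santos (2012) and Chernozhukov, Newey and Santos (2023) allow partial identification, and Chen and Pouzo (2015) allow irregular functionals. Bennett et al. (2022) treat strongly identified functionals of linear restrictions, while Graham and Rotnitzky (2026) document the fragility of conventional inference. We know of no earlier interval for nonlinear nonparametric restrictions that is both uniformly valid without identification and efficient under it.

Section 2 collects background. Section 3 states the model and assumptions, Section 4 the results, and Section 5 the proofs.

### 1.1 Notation

The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the norm of $\ell^2$ or $L^2[0,1]^d$, or an operator norm. Sample means are $\mathbb E_n$, and $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E)$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. "W.h.p." means with probability tending to one. The Wasserstein-1 distance on $\mathbb R$ is $d_{\mathrm W}$. Probabilities are outer probabilities where needed, and priors are extended to universally measurable sets.

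## 2 Review

Let $(e_k)$ be the tensor cosine basis of $L^2[0,1]^d$, ordered by frequency. We identify a function with its coefficient sequence. For a sequence $x$ and $r\in\mathbb R$, put $\|x\|_r^2=\sum_k k^{2r/d}x_k^2$. The corresponding space is $\mathcal H^r$, with closed balls $\mathcal H^r(M)$. Let $P_N$ be the projection onto the first $N$ coordinates and $E_N\cong\mathbb R^N$ its range.

For $t>d/2$, the ball $\mathcal H^t(M)$ is compact in $\mathcal H^r$ for every $r<t$. By interpolation and Birman and Solomjak (1967),
$$\|g\|_\infty\le C\|g\|^{c}\ \text{ on }\mathcal H^t(M),\qquad \log N(\epsilon,\mathcal H^t(M),\|\cdot\|_\infty)\le C\epsilon^{-d/t}. \tag{2}$$

A *Gaussian series prior* is the law of $G=\sum_k\sqrt{\lambda_k}Z_ke_k$, with $\lambda_k>0$ and independent standard normal $Z_k$. We use two standard inequalities (Ghosal and van der Vaart, 2017, Chapter 11). For symmetric $B\subset E_J$, $g\in E_J$ and $x>0$,
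$$\mathbb P(P_JG\in g+B)\ge e^{-\frac12\sum_{k\le J}g_k^2/\lambda_k}\,\mathbb P(P_JG\in B), \tag{3}$$
$$\mathbb P\Big(\|(I-P_J)G\|>\big(\textstyle\sum_{k>J}\lambda_k\big)^{1/2}+x\sup_{k>J}\sqrt{\lambda_k}\Big)\le e^{-x^2/2}. \tag{4}$$

We also use *Poincaré's lemma* (see Diaconis and Freedman, 1987). Let $z$ be uniform on a centered ball in $\mathbb R^p$ of squared radius $p(1+o(1))$. As $p\to\infty$, its first coordinate converges to $N(0,1)$ in law and in second moment.

## 3 Framework and Assumptions

### 3.1 Model

The data $\mathcal Z_n$ are $n$ independent copies of $(Y,X,W)$, with $X\in[0,1]^d$. Write $\rho_h=\rho(Y,h(X))\in\mathbb R^{d_\rho}$. Given instrument functions $b_k(W)\in\mathbb R^{d_\rho}$, define
$$\psi_k(h)=b_k(W)'\rho_h,\qquad m_k(h)=\mathbb E\psi_k(h),\qquad \xi_k(h)=\sqrt n\,\mathbb E_n\psi_k(h).$$
The corresponding sequences are $\psi(h)$, $m(h)$ and $\xi(h)$. By (1), $m(h_0)=0$.

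**Example 1** (NPIV). $\rho_h=Y-h(X)$.

**Example 2** (NPQIV). $\rho_h=1\{Y\le h(X)\}-\tau$ for some $\tau\in(0,1)$.

### 3.2 Assumptions

**Assumption 1.** The $b_k$ are uniformly bounded and span a dense subspace of $L^2(W,\mathbb R^{d_\rho})$. For all $v\in\ell^2$, $c\|v\|^2\le\mathbb E|\sum_kv_kb_k(W)|^2\le C\|v\|^2$.

This holds for a cosine basis when $W$ has a density bounded above and below on a cube.

**Assumption 2.** For some $\kappa\in(0,1]$ and known $t>d/(2\kappa)$ and $M$, we have $\|h_0\|_t\le M$. With $\Theta=\mathcal H^t(3M)$:

(i) $\mathbb E[\rho_{h_0}\rho_{h_0}'\mid W]\succeq cI$ and $\mathbb E[|\rho_{h_0}|^4\mid W]\le C$.

(ii) $|\rho_h-\rho_{h'}|\le C$ for all $h,h'\in\Theta$.

(iii) $\mathbb E\sup\{|\rho_h-\rho_{h'}|^2:h\in\Theta,\ \|h-h'\|_\infty\le\epsilon\}\le C\epsilon^{2\kappa}$ for all $h'\in\Theta$ and $\epsilon>0$.

A known Sobolev bound is also imposed by Newey and Powell (2003) and Santos (2012). The index $t$ is only a lower bound for the smoothness of $h_0$. Parts (ii) and (iii) hold in Example 1 with $\kappa=1$. They hold in Example 2 with $\kappa=1/2$ if $Y$ has a bounded density given $(X,W)$.

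Under Assumptions 1 and 2, $\Omega=(\mathbb E[\psi_k(h_0)\psi_l(h_0)])_{k,l}$ is a bounded operator on $\ell^2$ with a bounded inverse.

**Assumption 3.** There are a linear map $D:L^2\to\ell^2$ with $\|D\|\le C$ and a constant $\ell\ge0$ such that, for $h,h'\in\Theta$,
$$\|m(h')-m(h)-D(h'-h)\|\le\ell\,\|h'-h\|\,(\|h-h_0\|+\|h'-h_0\|).$$

In Example 1 this holds with $\ell=0$ if $X$ has a bounded density. In Example 2 it holds if the density of $Y$ given $(X,W)$ is bounded and uniformly Lipschitz in $y$, and $X$ has a bounded density given $W$.

Let $\mathcal P$ be the set of pairs $(\mathbb P,h_0)$ that satisfy (1) and Assumptions 1–3 with given constants. These assumptions are maintained throughout. They do not restrict identification, and $D$ may be zero.

## 4 Main Results

### 4.1 Setup

Fix integers $p=p_n\to\infty$ with $p\le(\log\log n)^C$. Set
$$K=\lceil p\log p\rceil,\qquad R=\exp\sqrt{\log n}.$$
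Only the severely ill-posed case below needs such slow growth. Elsewhere $p\le(\log n)^C$ suffices. Let $\bar N$ be the first number of the form $2^jK$ that exceeds $n$.

Inverting a test of the Anderson and Rubin (1949) type at every scale gives the set
$$F_n=\Big\{h\in\mathcal H^t(2M):\ \sum_{k\le N}\xi_k(h)^2\le4\sum_{k\le N}\mathbb E_n[\psi_k(h)^2]\ \text{ for }N=K,2K,4K,\dots,\bar N\Big\}.$$
We thicken it slightly in the leading $p$ coordinates:
$$S_n=F_n+B_n,\qquad B_n=\{g\in E_p:\|g\|\le R/\sqrt n\}.$$
The continuously updated GMM criterion with $K$ instruments is
$$Q_n(h)=(P_K\xi(h))'\,\widehat\Omega(h)^{-}\,P_K\xi(h),\qquad\widehat\Omega(h)=\big(\mathbb E_n[\psi_k(h)\psi_l(h)]\big)_{k,l\le K},$$
where $^-$ is the Moore–Penrose inverse. For any fixed $\gamma_0\in(0,1)$, let $c_n$ be the $1-\gamma_0$ quantile of $\chi^2_p$, and put
$$C_n=\Big\{h\in S_n:\ Q_n(h)-\inf_{g\in B_n}Q_n(h+g)\le c_n\Big\}.$$

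For a prior $\mu$ we study $d\mu(h\mid\mathcal Z_n)\propto w_n(h)\,d\mu(h)$ with either of the weights
$$\text{(a)}\quad w_n(h)=e^{-Q_n(h)/2}\,1\{h\in S_n\},\qquad\qquad\text{(b)}\quad w_n(h)=1\{h\in C_n\}. \tag{5}$$
Weight (a) gives a restricted quasi-posterior. Weight (b) conditions the prior on a confidence set. Neither uses a pilot estimator or an estimate of $D$. The posterior is *well defined* if $\int w_n\,d\mu>0$. Results hold for both weights unless stated otherwise.

**Definition 1.** Write $h^\perp=(I-P_p)h$. The class $\mathcal M_n$ consists of all priors on $\mathcal H^t$ under which $P_ph$ has, given $h^\perp$, a positive density whose logarithm is $\sqrt{n/R}$-Lipschitz on $\{|\theta|\le3M\}$.

The law of $h^\perp$ is unrestricted. For large $n$, the class contains every series prior on $\mathcal H^t$ with independent Gaussian, Laplace or Student coefficients whose first $p$ scale parameters exceed $n^{-1/6}$.

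### 4.2 Consistency

The following condition describes a regular model.

**Condition 4.1.**

(i) $h_0$ is the only zero of $m$ in $\Theta$.

(ii) $c\|g\|_w\le\|Dg\|\le C\|g\|_w$, where $\|g\|_w^2=\sum_k\sigma_k^2g_k^2$. For some $\zeta,\omega>0$, either $\sigma_x=x^{-\zeta/d}$ (mildly ill-posed) or $\sigma_x=\exp(-\omega x^{\zeta/d})$ (severely ill-posed).

(iii) $\|(I-P_N)D\|\le C\sigma_{cN}$ for all $N$.

(iv) If $\ell>0$, the model is mildly ill-posed and $t>\zeta$.

Parts (ii) and (iii) are the usual link and instrument approximation conditions. The range of $D$ need not be dense, so the model may be overidentified. Part (iv) replaces a local curvature condition, in the spirit of Chen et al. (2014).

For $s\ge t$, define
$$\delta_n(s)=\begin{cases}n^{-s/(2s+2\zeta+d)}&\text{mildly ill-posed,}\\(\log n)^{-s/\zeta}&\text{severely ill-posed.}\end{cases}$$
This is the minimax rate over $\mathcal H^s$ balls in NPIV (Chen and Reiss, 2011).

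**Theorem 1** (Consistency).

(i) *Uniformly over $\mathcal P$, $\mathbb P(h_0\in F_n)\to1$ and $\mathbb P(h_0\in C_n)\ge1-\gamma_0-o(1)$.*

(ii) *Under Condition 4.1, $\sup_{h\in S_n}\|h-h_0\|\le C\delta_n(t)$ w.h.p. Moreover, for any priors $\mu_n\in\mathcal M_n$ whose supports contain $h_0$, the posterior is well defined w.h.p.*

### 4.3 Contraction Rates

Adaptation to smoothness above $t$ uses one more condition.

**Condition 4.2.** $\|P_ND(I-P_J)\|\le C\sigma_{J+1}\sqrt{N/J}$ for all $N\le J$.

Given the link condition, Conditions 4.1(iii) and 4.2 hold if $D$ is diagonal. In the mildly ill-posed case they also hold whenever $D:\mathcal H^{r-\zeta}\to\mathcal H^r$ is bounded for $r=\zeta$ and $r=-d/2$.

**Theorem 2** (Adaptive contraction). *Suppose Conditions 4.1 and 4.2 hold and $h_0\in\mathcal H^s$ with $s\ge t$. If $\ell>0$, suppose also that $s>\zeta+d/2$. Let $\mu$ be a Gaussian series prior that lies in $\mathcal M_n$ for large $n$. Assume $k^a\lambda_k$ is eventually nonincreasing, where $a>1+2s/d$ in the mildly ill-posed case and $a\ge1+(2s+\zeta)/d$ in the severely ill-posed case. Then, w.h.p.,*
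$$\mu\big(\|h-h_0\|>C\delta_n(s)\mid\mathcal Z_n\big)\le1/n.$$

The choice $\lambda_k=\exp(-\log^2k)$ meets the requirements for all $s$ and $\zeta$ at once. Agapiou and Castillo (2024) use such scales with heavy-tailed coefficients. Here they work with Gaussian ones. By contrast, under a Gaussian likelihood a fixed Gaussian prior of given regularity is rate optimal for only one smoothness level (Knapik et al., 2011).

### 4.4 Inference

Let $\mathbf L\neq0$ be a continuous linear functional on $\mathcal H^t$.

**Condition 4.3.** There are $v\in\ell^2$ and $\beta>1/2$ such that $\mathbf L(g)=\langle v,Dg\rangle$ for all $g$, and
$$\|(I-P_N)v\|+\inf_{g\in E_N}\|\Omega v-Dg\|\le CN^{-\beta}\quad\text{for all }N. \tag{6}$$

Since $\Omega v$ lies in the closure of the range of $D$, the Cauchy–Schwarz inequality gives
$$V:=\langle v,\Omega v\rangle=\sup_g\frac{\mathbf L(g)^2}{\langle Dg,\Omega^{-1}Dg\rangle}.$$
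This is the semiparametric efficiency bound (Ai and Chen, 2012; Severini and Tripathi, 2012). With $o(1)$ on the right of (6), Condition 4.3 would say only that the bound is finite.

The condition does not involve the prior. For a prior of regularity $\alpha$, Kankanala (2023, Condition 4.8) requires $\Omega v=D\tilde\Phi$ with $\tilde\Phi\in\mathcal H^{\alpha+d/2}$. In the mildly ill-posed case, the second term of (6) needs only $\tilde\Phi\in\mathcal H^r$ for some $r>d/2-\zeta$.

Define the efficient centering
$$\widehat{\mathbf L}_n=\mathbf L(h_0)-\mathbb E_n\Big[\sum_kv_k\psi_k(h_0)\Big].$$
By the central limit theorem, $\sqrt n(\widehat{\mathbf L}_n-\mathbf L(h_0))\rightsquigarrow N(0,V)$.

**Theorem 3** (Prior-uniform Bernstein–von Mises). *Suppose Conditions 4.1 and 4.3 hold. There is a sequence $\eta_n\to0$ such that, w.h.p., simultaneously for all $\mu\in\mathcal M_n$ with a well defined posterior,*
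$$d_{\mathrm W}\Big(\mathrm{Law}_\mu\big(\sqrt n\,[\mathbf L(h)-\widehat{\mathbf L}_n]\mid\mathcal Z_n\big),\,N(0,V)\Big)\le\eta_n+C\ell\sqrt n\int\|h-h_0\|^2\,d\mu(h\mid\mathcal Z_n). \tag{7}$$
*If $\ell=0$ or $t>\zeta+d/2$, the right side tends to zero uniformly in $\mu$.*

Fix $\gamma\in(0,1)$. Let $\mathrm{CI}_n(\mu)$ be the closed interval between the $\gamma/2$ and $1-\gamma/2$ posterior quantiles of $\mathbf L(h)$. Let $z_\gamma$ be the $1-\gamma/2$ standard normal quantile.

**Corollary 1.** *Suppose Conditions 4.1 and 4.3 hold. Let $\mu$ lie in $\mathcal M_n$ for large $n$ and have $h_0$ in its support. Assume that $\ell=0$, or $t>\zeta+d/2$, or the hypotheses of Theorem 2 hold. Then the posterior mean of $\mathbf L(h)$ is $\widehat{\mathbf L}_n+o_{\mathbb P}(n^{-1/2})$. The endpoints of $\mathrm{CI}_n(\mu)$ are*
$$\widehat{\mathbf L}_n\pm z_\gamma\sqrt{V/n}+o_{\mathbb P}(n^{-1/2}), \tag{8}$$
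*and $\mathbb P(\mathbf L(h_0)\in\mathrm{CI}_n(\mu))\to1-\gamma$.*

Under weight (b), the level $1-\gamma_0$ of the conditioning set has no effect on this limit.

### 4.5 Inference without Identification

Outside the regular model we make no coverage claim for a single prior. Theorem 3 shows, however, that in the regular model all priors agree. This suggests reporting all of their intervals. Using weight (a), let $\mathrm{CI}_n^*$ be the smallest interval that contains $\mathrm{CI}_n(\mu)$ for every $\mu\in\mathcal M_n$ with a well defined posterior.

**Theorem 4** (Uniform validity and efficiency).

(i) *With the infimum taken over $\mathcal P$ and over all continuous linear functionals $\mathbf L$ on $\mathcal H^t$,*
$$\liminf_{n\to\infty}\ \inf\ \mathbb P\big(\mathbf L(h_0)\in\mathrm{CI}_n^*\big)\ge1-\gamma.$$

(ii) *Suppose Conditions 4.1 and 4.3 hold, and $\ell=0$ or $t>\zeta+d/2$. Then the endpoints of $\mathrm{CI}_n^*$ are given by* (8).

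Part (i) covers point evaluations, weak or irrelevant instruments, and severely ill-posed nonlinear models. The regularity conditions now affect only the length of the interval.

**Remark 1** (Scope). Nonlinear models must be mildly ill-posed in Theorems 2, 3 and 4(ii). The threshold $\zeta+d/2$ is the point at which the estimation error becomes $o(n^{-1/4})$, and we do not claim it is necessary. The theory is first order and does not address computation. The proof of Theorem 4 does show that $\mathcal M_n$ can be replaced by an explicit family of local priors indexed by their centers in $\mathcal H^t(M)$.

## 5 Proofs

Let $\Omega_K$ be the leading $K\times K$ block of $\Omega$. Let $A=P_KDP_p$, viewed as a $K\times p$ matrix. We have $R=n^{o(1)}$ and $K=R^{o(1)}$. Under Condition 4.1 we also have
$$\sigma_p^{-1}=R^{o(1)},\qquad K^a\delta_n(t)\to0\ \text{ for every }a. \tag{9}$$
Coordinatewise,
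$$\sqrt n\,m(h)=\xi(h)-\xi(h_0)-\mathbb G_n[\psi(h)-\psi(h_0)]. \tag{10}$$
By Assumption 2, $\sup_\Theta\mathbb E_n|\rho_h|^2\le C$ w.h.p. Hence, w.h.p. uniformly over $\mathcal P$,
$$\|P_N\xi(h)\|\le C\sqrt N\quad\text{for all }h\in F_n\text{ and }K\le N\le\bar N. \tag{11}$$

**Lemma 1.** *Take suprema over $h,h'\in\Theta$ with $\|h-h'\|\le\delta$. Uniformly over $\mathcal P$, $k$ and $\delta>0$,*
$$\mathbb E\sup\big|\mathbb G_n[\psi_k(h)-\psi_k(h')]\big|^2+\mathbb E\sup\mathbb E_n|\rho_h-\rho_{h'}|^2\le C(\delta+n^{-1})^{c}.$$

*Proof.* We may assume $\delta\le6M$. By (2), $\|h-h'\|_\infty\le C\epsilon$ with $\epsilon=\delta^c+n^{-1/8}$. Consider the classes $\{\psi_k(h)-\psi_k(h')\}$ and $\{|\rho_h-\rho_{h'}|^2\}$. Both are uniformly bounded, and their $L^2(\mathbb P)$ norms are below $\varsigma=C\epsilon^\kappa$.

By Assumption 2(iii), a supremum norm net of $\Theta$ with mesh $x$ yields brackets of size $Cx^\kappa$. By (2), the bracketing integral up to $\varsigma$ is therefore at most $\mathcal J=C\epsilon^{\kappa-d/(2t)}$.

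For uniformly bounded classes, van der Vaart and Wellner (1996, Lemma 3.4.2) give
$$\mathbb E\sup|\mathbb G_n|\le C\Big(\mathcal J+\frac{\mathcal J^2}{\varsigma^2\sqrt n}\Big).$$
This is at most $C(\mathcal J+n^{-1/4})$, because $d/t<2$. Their Theorem 2.14.5 bounds the $L^4$ norm of the supremum by $C(\mathbb E\sup|\mathbb G_n|+n^{-1/4})$. This handles the first term. For the second, write $\mathbb E_n=\mathbb E+n^{-1/2}\mathbb G_n$. ∎

**Lemma 2.** *There is $\epsilon_0>0$ such that $\mathbb P(h\in F_n)\to1$, uniformly over $\mathcal P$ and over $h$ in*
$$\mathcal B_n=\big\{h\in\mathcal H^t(2M):\ \|h-h_0\|\le\epsilon_0,\ \ \|P_Nm(h)\|\le\epsilon_0\sqrt{N/n}\ \text{ for all }N\ge K\big\}.$$
*Consequently $\mu_n(F_n)\ge\mu_n(\mathcal B_n)/2$ w.h.p., for any deterministic priors $\mu_n$.*

*Proof.* Let $s_N^2=\sum_{k\le N}\mathbb E\psi_k(h)^2$, and let $\hat s_N^2$ be its sample version. For small $\epsilon_0$, Assumption 2 and (2) give $s_N^2\ge cN$. The vector $P_N\psi(h)$ has covariance matrix at most $CI$, and $\mathbb E|P_N\psi(h)|^4\le CN^2$.

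It follows that $\|P_N\mathbb G_n\psi(h)\|^2$ has mean at most $s_N^2$ and variance at most $C(N+N^2/n)$. Likewise $\hat s_N^2$ has mean $s_N^2$ and variance at most $CN^2/n$. Apply Chebyshev's inequality and sum over $N=K,2K,\dots,\bar N$. Outside an event of probability $C(K^{-1}+n^{-1}\log n)$, all these $N$ satisfy
$$\|P_N\mathbb G_n\psi(h)\|\le1.2\,s_N,\qquad\hat s_N\ge0.8\,s_N.$$
For small $\epsilon_0$ we also have $\sqrt n\|P_Nm(h)\|\le0.4\,s_N$. Thus $\|P_N\xi(h)\|\le2\hat s_N$. The last claim follows from Fubini's theorem and Markov's inequality. ∎

**Lemma 3.** *Assume Condition 4.1. Let $N$ and $J$ be deterministic, with $K\le N\le n$ and $K\le J=o(n)$. W.h.p., every $h\in F_n$ satisfies*
$$\|P_Nm(h)\|\le C\sqrt{N/n}, \tag{12}$$
$$\|h-h_0\|\le C\big(\sigma_J^{-1}\sqrt{J/n}+\|(I-P_J)(h-h_0)\|\big). \tag{13}$$
*In particular, $\sup_{F_n}\|h-h_0\|\le C\delta_n(t)$ w.h.p.*

*Proof.* By Lemma 2, $h_0\in F_n$ w.h.p. For fixed $k$, (10), (11) and Lemma 1 give $\sup_{F_n}|m_k(h)|=O_{\mathbb P}(\sqrt{K/n})$.

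Let $0\le r<t$. The $m_k$ are continuous on $\mathcal H^t(2M)$, which is compact in $\mathcal H^r$, and $h_0$ is their only common zero. So outside any neighborhood of $h_0$, the maximum of finitely many $|m_k|$ is bounded away from zero. Therefore $\sup_{F_n}\|h-h_0\|_r=o_{\mathbb P}(1)$.

By Lemma 1, the first $N$ coordinates of the last term in (10) now have norm $o_{\mathbb P}(\sqrt N)$ uniformly on $F_n$. Together with (11), this gives (12).

Next put $g=h-h_0$ and $N=C_0J$. By Condition 4.1 and Assumption 3,
$$c\|g\|_w\le\|Dg\|\le\|P_Nm(h)\|+\ell\|g\|^2+C\sigma_{cN}\|g\|.$$
If $\ell>0$, then $\|g\|^2\le\|g\|_w\|g\|_\zeta=o_{\mathbb P}(1)\|g\|_w$, so this term can be absorbed on the left. Insert the resulting bound in
$$\|g\|\le\sigma_J^{-1}\|g\|_w+\|(I-P_J)g\|.$$
For large $C_0$, the ratio $\sigma_{cN}/\sigma_J$ is small enough to absorb the remaining multiple of $\|g\|$. This proves (13).

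For the last claim, take the largest $J$ with $\sigma_JJ^{-t/d}\ge\sqrt{J/n}$. Then $J^{-t/d}\asymp\delta_n(t)$, and $\|(I-P_J)g\|\le3MJ^{-t/d}$. ∎

For a base point $h^*$, put $\xi^*=P_K\xi(h^*)$. Given a matrix $\Omega_*$, define
$$q(u)=(\xi^*+Au)'\Omega_*^{-1}(\xi^*+Au),\qquad u\in E_p.$$

**Lemma 4.** *The expansion*
$$\sup_{|u|\le3R}\big|Q_n(h^*+u/\sqrt n)-q(u)\big|\le n^{-c} \tag{14}$$
*holds w.h.p. in each of the following cases.*

(i) *$h^*=h_0$ and $\Omega_*=\Omega_K$, uniformly over $\mathcal P$.*

(ii) *Under Condition 4.1, simultaneously for all $h^*\in F_n$, with $\Omega_*=\widehat\Omega(h^*)$. In this case also $\|\Omega_*-\Omega_K\|\le1/K$.*

*Proof.* For large $n$, the points $h=h^*+u/\sqrt n$ lie in $\Theta$. We have $\|\widehat\Omega(h_0)-\Omega_K\|=O_{\mathbb P}(K/\sqrt n)$. W.h.p., for all $h,h'\in\Theta$,
$$\|\widehat\Omega(h)-\widehat\Omega(h')\|\le CK\big(\mathbb E_n|\rho_h-\rho_{h'}|^2\big)^{1/2}.$$
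By Lemma 1, $\|\widehat\Omega(h)-\Omega_*\|\le n^{-c}$ w.h.p. in both cases. Lemmas 1 and 3 and (9) give the last claim of (ii). So the eigenvalues of all these matrices lie in $[c,C]$.

Next,
$$P_K\xi(h)-\xi^*-Au=\sqrt n\,P_K[m(h)-m(h^*)-D(h-h^*)]+P_K\mathbb G_n[\psi(h)-\psi(h^*)].$$
The first term has norm at most $C\ell R(\|h^*-h_0\|+R/\sqrt n)\le n^{-c}$. In case (ii), this uses that $\delta_n(t)$ is polynomially small when $\ell>0$. By Lemma 1, the second term has norm at most $n^{-c}$ w.h.p. Finally $|\xi^*+Au|\le CR=n^{o(1)}$ by (11), and (14) follows. ∎

The *fiber* through $h^*$ is $\{h^*+u/\sqrt n:u\in E_p\}$. In case (ii) of Lemma 4, define
$$\mathcal I=A'\Omega_*^{-1}A,\qquad\hat u=-\mathcal I^{-1}A'\Omega_*^{-1}\xi^*,\qquad z=\mathcal I^{1/2}(u-\hat u).$$

**Lemma 5.** *Assume Condition 4.1. W.h.p., the following hold simultaneously for all $\mu\in\mathcal M_n$.*

(i) *Under the posterior conditioned on the fiber through $h^*\in F_n$, the law of $x'z$ is within $o(1)$ of $N(0,1)$ in $d_{\mathrm W}$. The bound is uniform in $\mu$, $h^*$ and unit vectors $x$.*

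(ii) $\int w_n\,d\mu\ge n^{-CK}\mu(F_n)$.

*Proof.* **Step 1: geometry of a fiber.** Since $K/p\to\infty$, we have $\sigma_{cK}=o(\sigma_p)$. Condition 4.1(ii)–(iii) then gives, for large $n$,
$$c\sigma_p|u|\le\|Du\|\le2|Au|\le C|u|\qquad(u\in E_p). \tag{15}$$
Thus $c\sigma_p^2I\preceq\mathcal I\preceq CI$. Also $q(u)=q(\hat u)+|z|^2$ and $q(0)\le CK$. Hence $q(\hat u)\le CK$, and $|\hat u|\le r_n$, where $r_n=C\sqrt K/\sigma_p=R^{o(1)}$.

Suppose $h^*+u/\sqrt n$ also lies in $F_n$. Apply (12) to both points and use Assumption 3. This gives $|Au|\le C\sqrt K+C\ell\delta_n(t)|u|$. Since $\ell\delta_n(t)=o(\sigma_p)$, we obtain $|u|\le r_n$. So the fiber meets $S_n$ in a set that contains $\{|u|\le R\}$ and is contained in $\{|u|\le2R\}$.

Let $\pi$ be the conditional prior density of $u$, and put $\epsilon=R^{-1/3}$. On $\{|u|\le2R\}$,
$$|\log\pi(u)-\log\pi(\hat u)|\le R^{-1/2}|u-\hat u|\le\epsilon|z|\le\epsilon(1+|z|^2). \tag{16}$$

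**Step 2: weight (a).** By (14) and (16), the conditional posterior density of $z$ is proportional to a function $f$ such that
$$f(z)\le e^{2\epsilon-(1-2\epsilon)|z|^2/2}\ \text{ everywhere},\qquad f(z)\ge e^{-2\epsilon-(1+2\epsilon)|z|^2/2}\ \text{ for }|z|\le p.$$
Because $p\epsilon\to0$, the normalized density is at most $1+o(1)$ times that of $N(0,(1-2\epsilon)^{-1}I)$.

**Step 3: weight (b).** By (14), the statistic defining $C_n$ is within $2n^{-c}\le\epsilon$ of
$$q(u)-\min_{|u'-u|\le R}q(u').$$
If $|u-\hat u|\le R$, this equals $|z|^2$. Otherwise, moving a distance $R$ toward $\hat u$ shows that it is at least $|z|^2R/|u-\hat u|\ge c\sigma_p^2R^2$. This exceeds $c_n+1$.

So the fiber meets $C_n$ in a set between the balls $\{|z|^2\le c_n-\epsilon\}$ and $\{|z|^2\le c_n+\epsilon\}$. Their volume ratio tends to one, and $c_n/p\to1$. By (16), the conditional density of $z$ is at most $1+o(1)$ times the uniform density on the larger ball.

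**Step 4: conclusion.** In both cases the dominating law is deterministic and rotation invariant. Its one-dimensional marginal tends to $N(0,1)$ with bounded second moments, by Poincaré's lemma in case (b). Domination with factor $1+o(1)$ implies total variation distance $o(1)$ and preserves the moment bound. This gives (i).

For (ii), both weights satisfy $w_n\ge e^{-CK}$ on $\{|u-\hat u|\le1\}$. The fiber meets $F_n$ inside $\{|u|\le r_n\}$. On the union of these two balls, $\pi$ varies by a factor of at most 2. So the conditional integral of $w_n$ is at least $\frac12e^{-CK}r_n^{-p}$ times the conditional mass of $F_n$. Integrate over $h^\perp$. ∎

*Proof of Theorem 1.* (i) The first claim is Lemma 2. By Lemma 4(i), w.h.p.,
$$Q_n(h_0)-\inf_{g\in B_n}Q_n(h_0+g)\le|\Pi\,\Omega_K^{-1/2}\xi^*|^2+2n^{-c}.$$
Here $\Pi$ is a deterministic orthogonal projection of rank $p$ whose range contains that of $\Omega_K^{-1/2}A$.

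For normalized sums of i.i.d. standardized vectors $x_i\in\mathbb R^p$, the normal approximation error on convex sets is at most $Cp^{1/4}\mathbb E|x_1|^3/\sqrt n$ (Bentkus, 2003). In our case this is $O(K^2/\sqrt n)$. The $\chi_p^2$ densities are uniformly bounded for $p\ge2$, so the claim follows.

(ii) The bound follows from Lemma 3 and $R/\sqrt n=o(\delta_n(t))$. For large $n$, $\mathcal B_n$ contains $\{\|h-h_0\|_t\le1/n\}$, which has positive prior mass. Now apply Lemmas 2 and 5(ii). ∎

*Proof of Theorem 2.* For a small fixed $\epsilon>0$, let $J$ be the largest integer with $\sigma_JJ^{-s/d}\ge\epsilon\sqrt{J/n}$. Then $J^{-s/d}\asymp\delta_n(s)$ and $K\le J=o(n)$. Put $H=J^{-2s/d}/\lambda_J$. The condition on $a$ gives
$$H\ge cJ\log n,\qquad\sum_{k\le J}h_{0k}^2/\lambda_k\le CH,\qquad\sum_{k>J}\lambda_k=o(J^{-2s/d}),\qquad\sum_{k>J}k^{2t/d}\lambda_k=o(1).$$

**Step 1: the normalizing constant.** Let $\mathcal E$ be the set of $h$ with
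$$\max_{k\le J}|h_k-h_{0k}|\le n^{-2-t/d},\qquad\|(I-P_J)h\|\le J^{-s/d},\qquad\|(I-P_J)h\|_t\le M/2.$$
By (3), the first constraint has prior probability at least $e^{-CH-CJ\log n}$. The other two are independent of it and have probability tending to one. Hence $\mu(\mathcal E)\ge e^{-CH}$.

Let $h\in\mathcal E$ and $g=h-h_0$. Then $\|h\|_t\le2M$, $\|P_Jg\|\le1/n$ and $\|(I-P_J)g\|\le(1+\|h_0\|_s)J^{-s/d}$. Use Condition 4.2 for $N\le J$ and Condition 4.1(ii) for $N>J$. By the maximality of $J$,
$$\|P_NDg\|\le\frac Cn+C\sigma_{J+1}J^{-s/d}\sqrt{N/J}\le\frac Cn+C\epsilon\sqrt{N/n},$$
with $C$ independent of $\epsilon$. Also $\|m(h)-Dg\|\le\ell\|g\|^2=o(n^{-1/2})$, because $s>\zeta+d/2$ when $\ell>0$.

For small $\epsilon$ and large $n$ we therefore have $\mathcal E\subset\mathcal B_n$. Lemmas 2 and 5(ii) yield $\int w_n\,d\mu\ge e^{-C_1H}$ w.h.p.

**Step 2: the tail.** By (4), $\mu(\|(I-P_J)h\|>(1+x)J^{-s/d})\le e^{-x^2H/2}$. Since $w_n\le1$, a large fixed $x$ makes the posterior probability of this event at most $1/n$.

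Any other $h\in S_n$ lies within $R/\sqrt n=o(\delta_n(s))$ of some $h^*\in F_n$ with the same coefficients beyond $J$. By (13), $\|h^*-h_0\|\le CJ^{-s/d}$. ∎

*Proof of Theorem 3.* The posterior is a mixture of its conditional laws on the fibers that meet $F_n$. Fix such a fiber and a point $h^*\in F_n$ on it. All bounds below are uniform in $h^*$ and $\mu$.

Put $a=(\mathbf L(e_k))_{k\le p}$ and $v_*=\Omega_*^{-1}A\mathcal I^{-1}a$. Then $A'v_*=a$, and on the fiber
$$\sqrt n\,\mathbf L(h-h_0)=\sqrt n\,\mathbf L(h^*-h_0)-v_*'\xi^*+(\mathcal I^{-1/2}a)'z. \tag{17}$$

**Step 1: $v_*$ is close to $v$.** Choose $g\in E_p$ with $\|\Omega v-Dg\|\le Cp^{-\beta}$, and set $\tilde v=\Omega_*^{-1}Ag$. We have
$$\Omega_*P_Kv-Ag=(\Omega_*-\Omega_K)P_Kv-P_K\Omega(I-P_K)v+P_K(\Omega v-Dg).$$
By Lemma 4(ii) and (6), $\|v-\tilde v\|\le C\epsilon_n$, where $\epsilon_n=K^{-1}+p^{-\beta}$.

Write $v_*-\tilde v=\Omega_*^{-1}Ay$ with $y\in E_p$. Since $v_*'Ay=\mathbf L(y)=\langle v,Dy\rangle$, (15) gives
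$$c|Ay|^2\le(v_*-\tilde v)'Ay=\langle v-\tilde v,Dy\rangle\le C\epsilon_n|Ay|.$$
Hence $\|v_*-v\|\le C\epsilon_n$. This is $o(K^{-1/2})$ because $\beta>1/2$. Using (11), we conclude that
$$v_*'\xi^*=(P_Kv)'\xi^*+o(1),\qquad|\mathcal I^{-1/2}a|^2=v_*'\Omega_*v_*=V+o(1). \tag{18}$$

**Step 2: the error at $h^*$.** By Assumption 3,
$$\mathbf L(h^*-h_0)=\langle v,m(h^*)\rangle+O(\ell\|h^*-h_0\|^2).$$
Coordinates beyond $\bar N$ contribute $O(\bar N^{-\beta})=o(n^{-1/2})$ to the inner product. For the other coordinates we use (10) and treat its three terms in turn.

By (6) and (11), summing over dyadic blocks,
$$\Big|\sum_{K<k\le\bar N}v_k\xi_k(h^*)\Big|\le C\sum_{j\ge0}(2^jK)^{1/2-\beta}=o(1).$$
A variance calculation gives
$$-\sum_{k\le\bar N}v_k\xi_k(h_0)=\sqrt n\,(\widehat{\mathbf L}_n-\mathbf L(h_0))+o_{\mathbb P}(1).$$
Finally, (6) implies $\sum_k|v_k|<\infty$. So Lemmas 1 and 3 give
$$\sup_{h^*\in F_n}\sum_k|v_k|\,\big|\mathbb G_n[\psi_k(h^*)-\psi_k(h_0)]\big|=o_{\mathbb P}(1).$$
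Combining these,
$$\sqrt n\,[\mathbf L(h^*)-\widehat{\mathbf L}_n]=(P_Kv)'\xi^*+o_{\mathbb P}(1)+O(\ell\sqrt n\|h^*-h_0\|^2). \tag{19}$$

**Step 3: cancellation.** Insert (18) and (19) in (17). The terms in $\xi^*$ cancel, leaving
$$\sqrt n\,[\mathbf L(h)-\widehat{\mathbf L}_n]=(\mathcal I^{-1/2}a)'z+o_{\mathbb P}(1)+O(\ell\sqrt n\|h^*-h_0\|^2).$$
On the part of the fiber in $S_n$, $\|h^*-h_0\|^2\le2\|h-h_0\|^2+8R^2/n$. Lemma 5(i) and (18) therefore prove (7) for each conditional law. The distance $d_{\mathrm W}(\cdot,N(0,V))$ is convex under mixing, so (7) holds for the posterior.

The last assertion follows from Theorem 1(ii), since $\sqrt n\,\delta_n(t)^2\to0$ in the mildly ill-posed case when $t>\zeta+d/2$. ∎

*Proof of Corollary 1.* The posterior is well defined w.h.p. by Theorem 1. In each case the right side of (7) is $o_{\mathbb P}(1)$. Under the hypotheses of Theorem 2, this is because the integral in (7) is at most $C\delta_n(s)^2+C/n$. Convergence in $d_{\mathrm W}$ to a nondegenerate normal law implies convergence of the mean and the quantiles. Coverage then follows from the asymptotic normality of $\widehat{\mathbf L}_n$. ∎

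*Proof of Theorem 4.* (i) It suffices to exhibit one prior in $\mathcal M_n$ whose interval covers. This prior may depend on $h_0$.

**Step 1: a local prior.** Let $\mu_0$ be the law of $h_0+u/\sqrt n$, where $u\in E_p$ has density proportional to $e^{-\phi(|u|)}$ and
$$\phi(x)=\begin{cases}\frac12R^{-4/3}x^2,&x\le R^{5/6},\\[2pt]R^{-1/2}x-\frac12R^{1/3},&x>R^{5/6}.\end{cases}$$
The function $\phi$ is $R^{-1/2}$-Lipschitz, so $\mu_0\in\mathcal M_n$.

Work on the event that $h_0\in F_n$ and that (11) and Lemma 4(i) hold. Its probability tends to one uniformly over $\mathcal P$. On this event $h_0+B_n\subset S_n$.

Compare the unnormalized posterior density $f(u)=e^{-\phi(|u|)}w_n(h_0+u/\sqrt n)$ with
$$f_0(u)=\exp\big(-\tfrac12R^{-4/3}|u|^2-\tfrac12q(u)\big).$$

- On $\{|u|\le R^{5/6}\}$, $f/f_0=1+o(1)$ by (14).
- Both functions have integral at least $e^{-CK}$, since $q\le CK$ on the unit ball and that ball has volume at least $p^{-p}$.
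- On $\{|u|>R^{5/6}\}$, both are at most $\exp(-R^{-1/2}|u|/2)$. Their integrals there are at most $e^{-R^{1/3}/4}(CpR)^{p}=o(e^{-CK})$.

So the posterior law of $u$ is within $o(1)$ in total variation of
$$N\big(-\Gamma A'\Omega_K^{-1}\xi^*,\ \Gamma\big),\qquad\Gamma=\big(R^{-4/3}I+A'\Omega_K^{-1}A\big)^{-1}.$$
No rank condition on $A$ was used.

**Step 2: coverage.** Under $\mu_0$ we have $\sqrt n\,\mathbf L(h-h_0)=a'u$, with $a=(\mathbf L(e_k))_{k\le p}$. If $a=0$, coverage is trivial. Otherwise the posterior probability of $\{\mathbf L(h)\le\mathbf L(h_0)\}$ is $\Phi(T_n)+o(1)$, where $\Phi$ is the standard normal distribution function and
$$T_n=\frac{a'\Gamma A'\Omega_K^{-1}\xi^*}{\sqrt{a'\Gamma a}}.$$
This is a normalized sum of i.i.d. centered variables. Its variance is at most one, since $\Gamma A'\Omega_K^{-1}A\Gamma\preceq\Gamma$.

If the variance is positive, the standardized summands have third absolute moment at most $CK^{3/2}$. The Berry–Esseen theorem gives, for each fixed $0<x<z_\gamma$,
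$$\mathbb P(|T_n|\le x)\ge2\Phi(x)-1-o(1),$$
uniformly over $\mathcal P$ and $\mathbf L$. This bound is trivial if the variance is zero. For large $n$, $|T_n|\le x$ implies $\mathbf L(h_0)\in\mathrm{CI}_n(\mu_0)\subset\mathrm{CI}_n^*$. Let $x\uparrow z_\gamma$.

(ii) By Step 1, at least one posterior is well defined w.h.p. By Theorem 3, the expansion (8) holds uniformly over all $\mu\in\mathcal M_n$ with a well defined posterior. It therefore holds for the infimum of the lower endpoints and the supremum of the upper endpoints. ∎
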